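\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{framed}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\title{A short proof of fast rates and strong convergence for nonsmooth dynamics with time scaling and Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Hilbert space we consider the second order system of Csetnek and Karapetyants, which is driven by the Moreau envelope of a nonsmooth convex function and features viscous and Hessian-driven damping, time scaling and a Tikhonov term. Its two main properties are the rate $o\big(1/(t^2b(t))\big)$ for the values, when the Tikhonov parameter vanishes quickly, and the selection of the minimal norm solution, when it vanishes slowly. We derive both from one differential inequality, whose proof takes a few lines. The argument needs neither the curve of regularized minimizers nor the convergence of the distance to a minimizer, and it treats the damping parameters $\alpha=3$ and $\alpha>3$ together. Several of the original assumptions turn out to be unnecessary.
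\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $\Phi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $\argmin\Phi\neq\emptyset$. We write $\Phi^*$ for its minimal value, $x^*$ for its minimizer of minimal norm and $\Phi_\lambda$ for its Moreau envelope. This paper concerns the differential equation
\begin{equation}\label{Syst}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\beta\frac{d}{dt}\nabla\Phi_{\lambda(t)}(x(t))+b(t)\nabla\Phi_{\lambda(t)}(x(t))+\varepsilon(t)x(t)=0,\qquad t\ge t_0>0.
\end{equation}
Throughout, $\alpha\ge3$ and $\beta\ge0$. The functions $\lambda,b:[t_0,+\infty)\to(0,+\infty)$ are differentiable and non-decreasing, while $\varepsilon:[t_0,+\infty)\to[0,+\infty)$ is of class $C^1$, non-increasing and tends to zero.

Csetnek and Karapetyants \cite{CK} introduced \eqref{Syst} and proved two main results about it. The first one \cite[Theorems 4 and 5]{CK} concerns a quickly vanishing $\varepsilon$ and gives, among other estimates,
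\[
\Phi_{\lambda(t)}(x(t))-\Phi^*=o\left(\frac1{t^2b(t)}\right)\quad\text{as }t\to+\infty .
\]
The second one \cite[Theorems 7 and 9]{CK} concerns a slowly vanishing $\varepsilon$. It states that $\liminf_{t\to+\infty}\|x(t)-x^*\|=0$, and that $x(t)\to x^*$ strongly if the trajectory remains inside, or remains outside, the ball $B(0,\|x^*\|)$. Our goal is a short and self-contained proof of both results in full.

\subsection{The Moreau envelope and time scaling}

Su, Boyd and Cand\`es \cite{SBC} obtained the rate $O(1/t^2)$ for the values along the solutions of $\ddot x+\frac\alpha t\dot x+\nabla\Phi(x)=0$, and May \cite{M} improved it to $o(1/t^2)$ for $\alpha>3$. Hessian-driven damping was added to this equation in \cite{APR}. Bo\c t and Karapetyants \cite{BK} studied the time scaled nonsmooth version, which contains \eqref{Syst} with $\varepsilon\equiv0$. It is built on the Moreau envelope
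\[
\Phi_\lambda(z)=\min_{w\in H}\Big\{\Phi(w)+\frac1{2\lambda}\|z-w\|^2\Big\},
\]
where the minimum is attained exactly at $w=\prox_{\lambda\Phi}(z)$.

We use the following standard facts (see \cite[Chapter 12]{BC} and \cite[Lemma A.1]{AC}). The function $\Phi_\lambda$ is convex and has the same minimal value and the same minimizers as $\Phi$. The map $(\lambda,z)\mapsto\Phi_\lambda(z)$ is of class $C^1$ on $(0,+\infty)\times H$, with
\begin{equation}\label{Moreau}
\nabla\Phi_\lambda(z)=\frac{z-\prox_{\lambda\Phi}(z)}{\lambda},\qquad
\frac{\partial}{\partial\lambda}\Phi_\lambda(z)=-\frac12\|\nabla\Phi_\lambda(z)\|^2,
\end{equation}
and $\nabla\Phi_\lambda$ is Lipschitz continuous with constant $1/\lambda$.

\subsection{Tikhonov regularization}

Attouch, Chbani and Riahi \cite{ACR} combined the damping $\alpha/t$ with a Tikhonov term, and Bo\c t, Csetnek and L\'aszl\'o \cite{BCL} included Hessian-driven damping. The distinction between trajectories inside and outside $B(0,\|x^*\|)$, which both papers use, goes back to Attouch and Czarnecki \cite{ACz}. Related systems with other viscous damping coefficients are studied in \cite{K,STZ}.

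The proofs in \cite{CK} follow \cite{BCL} and differentiate two families of energies separately. The little-$o$ rate is reached by subtracting two energies of the first family and showing that $\|x(t)-x^*\|$ and a mixed term have limits. Strong convergence uses the second family, the convergence of the minimizers of the regularized objectives, and an auxiliary theorem on the values, which has one proof for $\alpha>3$ and another for $\alpha=3$.

A more direct route to strong convergence was recently found by Li and Xiao \cite{LX} and by Li, He and Xiao \cite{LHX}. They avoid the regularized minimizers and remove the ball condition. The proof closest to ours is the one in \cite{LHX}, where the objective is smooth, $\beta=0$, $b\equiv1$ and $\varepsilon$ is a multiple of a power of $t$. A first Lyapunov estimate bounds the trajectory, and a second one, for a shifted energy, gives the convergence. These results do not cover \eqref{Syst}.

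\subsection{Our contribution}

We differentiate one energy, once (Lemma \ref{Key}). It depends on an exponent $p$ and a radius $r$, and each result comes from a choice of these two numbers:
\begin{center}
\begin{tabular}{lll}
$p$ & $r$ & conclusion\\ \hline
$0$ & $0$ & big-$O$ rates and integral estimates\\
$\alpha-1$ & $0$ & little-$o$ rates\\
$(\alpha-3)/3$ & $0$ & convergence of the values, and of $x$ inside the ball\\
$(\alpha-3)/3$ & $\|x^*\|$ & convergence of $x$ outside the ball
\end{tabular}
\end{center}
Two observations keep the proof short. First, by convexity, the term that couples the Hessian-driven damping with the Tikhonov regularization can be estimated with $x^*$ in place of $x(t)$. What remains of it does not depend on the trajectory, and the conditions imposed in \cite{CK} to absorb it disappear. Second, because $r$ is free, a single estimate controls both the values and $\|x(t)\|$. This is all that strong convergence requires, and no prior bound on the trajectory is needed. Letting $r\uparrow\|x^*\|$ in the same estimate also removes the ball condition for regular enough $\varepsilon$.

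The other ingredients are known. For $r=\|x^*\|$ our energy is, up to the factor $t^p$, the one in \cite[Section 4]{CK}, which descends from \cite{ACR,BCL}. Reading the little-$o$ rate off the rescaled mechanical energy is the method of \cite{M} and, in discrete time, of \cite{AP}. The way we bound the trajectory in Theorem \ref{BigO} is familiar for $\beta=0$, see for instance \cite{JR}. The idea that the convergence of the values makes the ball condition superfluous comes from \cite{LX,LHX}.

Section 2 contains the energy inequality. The rates are proved in Section 3 and the strong convergence in Section 4. In Section 5 we check that our statements contain those of \cite{CK} and specialize them to polynomial parameters.

\section{Preparatory results}

We omit the argument $t$ and set
\[
F=\Phi_{\lambda}(x)-\Phi^*,\qquad g=\nabla\Phi_{\lambda}(x),\qquad y=x-x^*,\qquad u=\dot x+\beta g .
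\]
Equation \eqref{Syst} is understood as the first order system
\begin{equation}\label{First}
\dot x=u-\beta g,\qquad \dot u=-\frac\alpha t(u-\beta g)-bg-\varepsilon x .
\end{equation}
Its right-hand side is continuous, and it is Lipschitz continuous in $(x,u)$, uniformly on bounded time intervals. Hence any initial data determine a unique global solution $(x,u)$, which is of class $C^1$. We fix one such solution. Convexity and \eqref{Moreau} give
\begin{equation}\label{Basic}
0\le F\le\langle g,y\rangle,\qquad \dot F=\langle g,\dot x\rangle-\frac{\dot\lambda}{2}\|g\|^2 .
\end{equation}

For $p\in[0,\alpha-1]$ and $r\in[0,\|x^*\|]$ put
\begin{gather*}
q=\alpha-1-p,\qquad m=tb-(p+1)\beta,\qquad v=qy+tu,\\
N=\frac{\|x\|^2-r^2}{2},\qquad \rho=\frac{\|x^*\|^2-r^2}{2},
\end{gather*}
and define the energy
\begin{equation}\label{Energy}
E=tmF+t^2\varepsilon N+\frac12\|v\|^2 .
\end{equation}
The functions $b$ and $\lambda$ are monotone and everywhere differentiable, hence locally absolutely continuous, and so is $E$. For $t\ge t_1:=\max\{t_0,2\alpha\beta/b(t_0)\}$ we have $tb/2\le m\le tb$. If in addition $\|x(t)\|\ge r$, then the three terms of $E(t)$ are non-negative.

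\begin{lemma}\label{Key}
Let $c=\|x^*\|^2/b(t_0)$. At every $t\ge t_1$ with $\|x(t)\|\ge r$,
\begin{equation}\label{Main}
\begin{split}
\dot E+p\langle u,v\rangle+qm\langle g,y\rangle&+\frac q2t\varepsilon\|y\|^2+\frac{tm}2(\beta+\dot\lambda)\|g\|^2\\
&\le(m+t\dot m)F+(2-q)t\varepsilon N+q\rho\,t\varepsilon+c\beta t^2\varepsilon^2 .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $G=mg+t\varepsilon x$. By \eqref{First},
\[
\dot v=q\dot x+u+t\dot u=u-(p+1)(u-\beta g)-tbg-t\varepsilon x=-pu-G .
\]
Differentiating the first two terms of $E$ produces $t\langle G,\dot x\rangle$. Since $v=qy+t\dot x+\beta tg$, this cancels against the same term in $\langle v,\dot v\rangle$, and we are left with
\[
\dot E=(m+t\dot m)F+(2t\varepsilon+t^2\dot\varepsilon)N-\frac{tm\dot\lambda}{2}\|g\|^2-p\langle u,v\rangle-q\langle G,y\rangle-\beta t\langle G,g\rangle .
\]
Here $\dot\varepsilon N\le0$ and $\langle G,y\rangle=m\langle g,y\rangle+t\varepsilon\big(N-\rho+\frac12\|y\|^2\big)$. Finally, $\langle x,g\rangle\ge\langle x^*,g\rangle$ by \eqref{Basic}, so Young's inequality and $2m\ge tb(t_0)$ yield
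\[
\langle G,g\rangle\ge m\|g\|^2-t\varepsilon\|x^*\|\,\|g\|\ge\frac m2\|g\|^2-ct\varepsilon^2 . \qedhere
\]
\end{proof}

\section{Fast convergence rates of the values}

We write $L^1$ for $L^1([t_0,+\infty),\mathbb R)$. In this section the assumptions are as follows.
\begin{framed}
\begin{gather}
\kappa(t):=(\alpha-3)tb(t)-t^2\dot b(t)+\beta(2-\alpha)\ge0\quad\text{for all large }t,\label{A1}\\
\int_{t_0}^{+\infty}t\varepsilon(t)\,dt<+\infty,\label{A2}
\end{gather}
and, for the little-$o$ rates,
\begin{equation}\label{A3}
\text{there is }\delta>0\text{ such that }\kappa(t)\ge\delta tb(t)\quad\text{for all large }t.
\end{equation}
\end{framed}
Since $\frac12(t^2-t_0^2)\varepsilon(t)\le\int_{t_0}^ts\varepsilon(s)\,ds$, condition \eqref{A2} makes $t\varepsilon$ bounded, so that $t^2\varepsilon^2\in L^1$ as well.

\begin{theorem}\label{BigO}
Assume \eqref{A1} and \eqref{A2}. Then $x$ is bounded,
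\[
\Phi_{\lambda(t)}(x(t))-\Phi^*=O\left(\frac1{t^2b(t)}\right),\qquad
\|\dot x(t)+\beta\nabla\Phi_{\lambda(t)}(x(t))\|=O\left(\frac1t\right)
\]
as $t\to+\infty$, and
\[
t\varepsilon\|x\|^2,\quad t\varepsilon\|y\|^2,\quad \kappa F,\quad \kappa\langle g,y\rangle,\quad t^2b(\beta+\dot\lambda)\|g\|^2\ \in L^1 .
\]
\end{theorem}

\begin{proof}
Take $p=r=0$. Then $q=\alpha-1\ge2$ and $0\le m+t\dot m=qm-\kappa$ for $t\ge t_1$. As $F\le\langle g,y\rangle$, inequality \eqref{Main} gives
\[
\dot E+\kappa\langle g,y\rangle+\frac{tm}2(\beta+\dot\lambda)\|g\|^2\le q\rho\,t\varepsilon+c\beta t^2\varepsilon^2\in L^1 .
\]
By integration, $E$ is bounded, and $\kappa\langle g,y\rangle$, $\kappa F$ and $t^2b(\beta+\dot\lambda)\|g\|^2$ are integrable. In particular $t^2bF$ and $v$ are bounded. Next,
\[
\frac t2\,\frac d{dt}\|y\|^2=\langle y,v-qy-\beta tg\rangle\le\|y\|\big(\|v\|-q\|y\|\big),
\]
so $\|y\|$ decreases whenever it exceeds $\sup\|v\|/q$. Thus $y$ is bounded, and so is $tu=v-qy$. The two remaining integrals are finite by \eqref{A2}.
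\end{proof}

\begin{theorem}\label{LittleO}
Assume \eqref{A2} and \eqref{A3}. Then $tb\langle g,y\rangle$, $tbF$ and $t\|\dot x\|^2$ belong to $L^1$, and
\begin{equation}\label{Zero}
\lim_{t\to+\infty}\big(t^2bF+t^2\varepsilon\|x\|^2+t^2\|u\|^2\big)=0 .
\end{equation}
Consequently, both rates of Theorem \ref{BigO} hold with $o$ in place of $O$, and as $t\to+\infty$
\begin{gather*}
\Phi\big(\prox_{\lambda(t)\Phi}(x(t))\big)-\Phi^*=o\left(\frac1{t^2b(t)}\right),\qquad
\|\prox_{\lambda(t)\Phi}(x(t))-x(t)\|=o\left(\frac{\sqrt{\lambda(t)}}{t\sqrt{b(t)}}\right),\\
\|\nabla\Phi_{\lambda(t)}(x(t))\|=o\left(\frac1{t\sqrt{b(t)\lambda(t)}}\right).
\end{gather*}
\end{theorem}

\begin{proof}
Theorem \ref{BigO} and \eqref{A3} show that $tb\langle g,y\rangle$ and $tbF$ are integrable. Now take $p=\alpha-1$ and $r=0$, so that $q=0$ and $v=tu$. For large $t$ we have $\kappa\ge0$, hence $m+t\dot m\le2tb+t^2\dot b\le(\alpha-1)tb$, and \eqref{Main} gives
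\[
\dot E+(\alpha-1)t\|u\|^2\le h:=(\alpha-1)tbF+t\varepsilon\|x\|^2+c\beta t^2\varepsilon^2\in L^1 .
\]
Therefore $t\|u\|^2\in L^1$. Moreover $E$ has a limit, because $E(t)+\int_t^{+\infty}h$ is eventually non-negative and non-increasing. This limit is zero, since
\[
\frac Et=mF+\frac{t\varepsilon}2\|x\|^2+\frac t2\|u\|^2\in L^1 .
\]
This proves \eqref{Zero}. We also get $t\|\dot x\|^2\le2t\|u\|^2+2\beta^2t\|g\|^2\in L^1$. The last three rates follow from \eqref{Moreau} and from the decomposition of $F$ into two non-negative terms,
\begin{equation}\label{Split}
F=\big(\Phi(\prox_{\lambda\Phi}(x))-\Phi^*\big)+\frac1{2\lambda}\|\prox_{\lambda\Phi}(x)-x\|^2 .
\end{equation}
\end{proof}

So far the minimality of $\|x^*\|$ has played no role, so both theorems hold with any minimizer in place of $x^*$.

\section{Strong convergence to the minimal norm solution}

We now replace the assumptions of Section 3 by the following ones. The setting of \cite{CK} corresponds to $p=(\alpha-3)/3$.
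\begin{framed}
\noindent There exist $p\in\big[0,\frac{\alpha-3}2\big]$ and $K\ge0$ such that
\begin{gather}
t^2\dot b(t)\le(\alpha-3-2p)\,tb(t)+K\quad\text{for all large }t,\label{B1}\\
t^2\varepsilon(t)\ge p(\alpha-1-p)\quad\text{for all large }t,\label{B2}\\
1+\beta\int_{t_0}^ts^{p+2}\varepsilon^2(s)\,ds=o\big(t^{p+2}\varepsilon(t)\big)\quad\text{as }t\to+\infty.\label{B3}
\end{gather}
\end{framed}
Note that \eqref{B3} forces $\varepsilon>0$. We will use the weighted average
\[
\bar\varepsilon(t)=\frac1{t^{p+2}}\int_{t_0}^ts^{p+1}\varepsilon(s)\,ds,
\]
which tends to zero because $\varepsilon$ does.

\begin{theorem}\label{Strong}
Let $\lambda$ be bounded and assume \eqref{B1}--\eqref{B3}. Then $\Phi_{\lambda(t)}(x(t))\to\Phi^*$ and
\[
\liminf_{t\to+\infty}\|x(t)-x^*\|=0 .
\]
Moreover, $x(t)$ converges strongly to $x^*$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\|x(t)\|\le\|x^*\|$ for all large $t$;
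\item[(b)] $\|x(t)\|\ge\|x^*\|$ for all large $t$;
\item[(c)] $\bar\varepsilon\le M\varepsilon$ for some constant $M$.
\end{enumerate}
In cases (b) and (c) we also have $\Phi_{\lambda(t)}(x(t))-\Phi^*=o\big(\varepsilon(t)/b(t)\big)$.
\end{theorem}

\begin{proof}
(\emph{i}) Call $r\in[0,\|x^*\|]$ \emph{admissible} if $\|x(t)\|\ge r$ for all large $t$. We claim that for every admissible $r$
\begin{equation}\label{Radius}
bF+\varepsilon\big(\|x\|^2-r^2\big)\le2q\big(\|x^*\|^2-r^2\big)\bar\varepsilon+o(\varepsilon)\quad\text{as }t\to+\infty .
\end{equation}
Let $t$ be large. From $\|v\|^2-2t\langle u,v\rangle\le\|v-tu\|^2=q^2\|y\|^2$ and $pq\le t^2\varepsilon$ we get
\[
\frac p{2t}\|v\|^2\le p\langle u,v\rangle+\frac q2t\varepsilon\|y\|^2 .
\]
We insert this and $F\le\langle g,y\rangle$ into \eqref{Main}. With $\sigma=q-p-2=\alpha-3-2p\ge0$, the result is
\[
\dot E+\frac ptE\le\big(t\dot m-(\sigma+1)m\big)F-\sigma t\varepsilon N+q\rho\,t\varepsilon+c\beta t^2\varepsilon^2 .
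\]
The coefficient of $F$ equals $t^2\dot b-\sigma tb+(\sigma+1)(p+1)\beta$, which is bounded above by \eqref{B1}. Since $N\ge0$ and $0\le F\le2E/(b(t_0)t^2)$, there is $L\ge0$ such that
\[
\dot E+\Big(\frac pt-\frac L{t^2}\Big)E\le q\rho\,t\varepsilon+c\beta t^2\varepsilon^2 .
\]
Multiplying by $t^pe^{L/t}$ and integrating from a large time $T$ with $e^{L/T}\le2$, we obtain
\begin{equation}\label{Integrated}
t^pE(t)\le2T^pE(T)+2q\rho\,t^{p+2}\bar\varepsilon(t)+2c\beta\int_{t_0}^ts^{p+2}\varepsilon^2(s)\,ds .
\end{equation}
The left-hand side of \eqref{Radius} is at most $2E/t^2$, so the claim follows from \eqref{B3}.

\medskip
(\emph{ii}) The radius $r=0$ is admissible, so \eqref{Radius} gives $F\to0$. This implies that
\begin{equation}\label{Compact}
t_n\to+\infty\ \text{ and }\ \limsup_{n\to\infty}\|x(t_n)\|\le\|x^*\|\quad\Longrightarrow\quad x(t_n)\to x^* .
\end{equation}
Indeed, with $\Lambda=\sup\lambda$ we have $\Phi_\Lambda(x(t_n))\le\Phi^*+F(t_n)\to\Phi^*$. By weak lower semicontinuity, every weak cluster point of the bounded sequence $(x(t_n))$ minimizes $\Phi_\Lambda$ and has norm at most $\|x^*\|$, so it equals $x^*$. Hence $x(t_n)\rightharpoonup x^*$, and
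\[
\limsup_{n\to\infty}\|x(t_n)-x^*\|^2=\limsup_{n\to\infty}\|x(t_n)\|^2-\|x^*\|^2\le0 .
\]

\medskip
(\emph{iii}) Case (a) is immediate from \eqref{Compact}. In case (b) the radius $r=\|x^*\|$ is admissible, and \eqref{Radius} reads
\begin{equation}\label{Limsup}
\limsup_{t\to+\infty}\Big(\frac{bF}{\varepsilon}+\|x\|^2\Big)\le\|x^*\|^2 .
\end{equation}
By \eqref{Compact} this gives $x(t)\to x^*$, and then $bF/\varepsilon\to0$. If (b) fails, then $\|x(t_n)\|<\|x^*\|$ along some sequence $t_n\to+\infty$, and $x(t_n)\to x^*$ by \eqref{Compact}. Thus $\liminf_{t\to+\infty}\|x(t)-x^*\|=0$ for every trajectory.

In case (c) we may assume $x^*\ne0$, since otherwise (b) holds. Every $r\in[0,\|x^*\|)$ is admissible, because a sequence $t_n\to+\infty$ with $\|x(t_n)\|<r$ would contradict \eqref{Compact}. By \eqref{Radius}, the upper limit in \eqref{Limsup} is then at most $r^2+2qM(\|x^*\|^2-r^2)$. Letting $r\uparrow\|x^*\|$ gives \eqref{Limsup}, and we conclude as in case (b).
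\end{proof}

\begin{remark}
The proofs use only \eqref{First}, \eqref{Basic} and weak lower semicontinuity. Apart from the statements that involve the proximal map or $\lambda$, they therefore apply to global solutions of \eqref{First} with a fixed convex $C^1$ function in place of $\Phi_{\lambda(t)}$. One simply deletes the terms containing $\dot\lambda$.
\end{remark}

\section{Analysis of the assumptions}

The standing assumptions of Section 1 hold in \cite[Theorems 4--9]{CK}: the envelope requires $\lambda>0$, and the hypotheses of each of these theorems imply $b(t_0)>0$.

\subsection{The setting for the fast rates}

Theorems 4 and 5 of \cite{CK} assume \eqref{A2}, together with \eqref{A1} or \eqref{A3} for all $t\ge t_0$. They also require, for some $a\ge1$,
\begin{equation}\label{Extra}
2\dot\varepsilon\le-a\beta\varepsilon^2,\qquad b(t_0)>\frac1a,\qquad b(t_0)\ge\frac\beta{t_0},
\end{equation}
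which we have not used. All their conclusions appear in Theorems \ref{BigO} and \ref{LittleO}, except for three that are written with other weights. These follow at once from $t\ge t_0$ and $b\ge b(t_0)>0$:
\begin{itemize}
\item For every $a\ge1$, the function $\big((t^2b-\beta t)\frac{\dot\lambda}2-\beta^2t+\beta t^2(b-\frac1a)\big)\|g\|^2$ is integrable under \eqref{A1} and \eqref{A2}, being dominated by a multiple of $t^2b(\beta+\dot\lambda)\|g\|^2$.
\item The function $(tb-\beta)\langle g,y\rangle$ is integrable under \eqref{A2} and \eqref{A3}, being dominated by a multiple of $tb\langle g,y\rangle$.
\item Under \eqref{A2} and \eqref{A3}, and for every $q\in[2,\alpha-1]$, the function
\[
\psi=\big(t^2b-\beta(q+2-\alpha)t\big)F+\frac{t^2\varepsilon}2\|x\|^2+\frac{t^2}2\|u\|^2
\]
tends to zero by \eqref{Zero}.
\end{itemize}

\subsection{The setting for strong convergence}

In \cite[Theorem 7]{CK} one has $\alpha>3$, the function $\lambda$ is bounded, and the hypotheses include
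\begin{gather*}
t^2\dot b\le\Big(\frac\alpha3-1\Big)tb+\frac{\alpha\beta}3,\qquad 9t^2\varepsilon\ge2\alpha(\alpha-3)+6\alpha\beta,\\
\lim_{t\to+\infty}\frac{\beta}{t^{\frac\alpha3+1}\varepsilon(t)}\int_{t_0}^ts^{\frac\alpha3+1}\varepsilon^2(s)\,ds=0 .
\end{gather*}
Take $p=\frac\alpha3-1>0$. Then $\alpha-3-2p=\frac\alpha3-1$ and $p(\alpha-1-p)=\frac{2\alpha(\alpha-3)}9$, so the first two conditions give \eqref{B1} and \eqref{B2}. The second one also implies $t^{p+2}\varepsilon\to+\infty$, which together with the third gives \eqref{B3}.

In \cite[Theorem 9]{CK} one has $\alpha=3$, the function $\lambda$ is bounded, $b$ is constant, $t^2\varepsilon\to+\infty$ and $\beta\int_{t_0}^ts^2\varepsilon^2(s)\,ds=o(t^2\varepsilon(t))$. Thus \eqref{B1}--\eqref{B3} hold with $p=0$.

Both theorems are therefore contained in Theorem \ref{Strong}, and case (c) is not needed for this. Their remaining hypotheses can be dropped. These are condition \eqref{A1}, the first inequality in \eqref{Extra}, the bound $b(t_0)\ge\frac12+\frac\beta{t_0}$, the integrability of $\varepsilon/(tb)$, and an inequality linking $\dot\lambda$ with $b$.

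\begin{remark}
The auxiliary Theorems 6 and 8 of \cite{CK} follow as well. Their hypotheses give \eqref{B1} with $p=0$, which suffices for \eqref{Integrated} with $p=r=0$. They also include $2\dot\varepsilon\le-a\beta\varepsilon^2$, which makes $\beta t\varepsilon$ bounded. Hence $E(t)=O\big(1+\int_{t_0}^ts\varepsilon(s)\,ds\big)=o(t^2)$ and $F\to0$. As $\lambda$ is bounded, \eqref{Split} yields $\Phi(\prox_{\lambda\Phi}(x))\to\Phi^*$ and $\|\prox_{\lambda\Phi}(x)-x\|\to0$.
\end{remark}

\subsection{Polynomial parameters}

Let $b(t)=b_0t^n$ and $\varepsilon(t)=\varepsilon_0t^{-d}$, where $0\le n<\alpha-3$ and $b_0,\varepsilon_0,t_0>0$ are arbitrary. If $d>2$, then \eqref{A2} and \eqref{A3} hold, and Theorem \ref{LittleO} applies.

Suppose now that $1<d\le2$ and that $\lambda$ is bounded. Choose $p>0$ so small that $2p\le\alpha-3-n$ and $p(\alpha-1-p)\le\varepsilon_0$. Then \eqref{B1} and \eqref{B2} hold, and $\bar\varepsilon\le\varepsilon/(p+2-d)$. Condition \eqref{B3} holds because $p+2-d>\max\{0,p+3-2d\}$. By Theorem \ref{Strong}(c), every trajectory satisfies
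\[
x(t)\to x^*\ \text{ strongly}\qquad\text{and}\qquad \Phi_{\lambda(t)}(x(t))-\Phi^*=o\left(\frac1{t^{n+d}}\right).
\]
The choice $p=0$ gives the same conclusion for $n=\alpha-3$ and $1<d<2$, which includes the case $\alpha=3$ with constant $b$. When $\beta=0$, the restriction $d>1$ may be relaxed to $d>0$.

In particular, for $d=2$ and $n<\alpha-3$, strong convergence and the rate $o\big(1/(t^2b(t))\big)$ hold simultaneously for \eqref{Syst}, a goal set in \cite[Remark 2]{CK}. For a smooth objective with $\beta=0$ and $b\equiv1$, this was proved in \cite[Theorem 3.1]{LHX}.

\end{document}
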